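# Clamping and the Bethe Approximation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weller and Jebara (2014) showed that, in an attractive binary pairwise model, clamping a variable and summing never lowers the Bethe partition function. They deduced this from a stronger convexity theorem, proved by following a constrained optimum through the Hessian of the Bethe free energy. We give a short, self-contained proof of the convexity theorem in full generality. Through any interior pseudomarginal vector, optimal or not, we draw an explicit straight line. One relative entropy inequality for $2\times2$ tables, summed over the edges, gives an affine lower bound along this line, and convexity follows. The clamping inequality and the bound $Z_B\le Z$ then take a few lines each.

## 1 Introduction

The partition function $Z$ of a Markov random field is in general hard to compute. It is often replaced by the Bethe partition function $Z_B$, the quantity that loopy belief propagation seeks. For attractive binary pairwise models, the direction of the error is known: Ruozzi (2012) proved that $Z_B\le Z$.

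Weller and Jebara (2014) refined this bound by *clamping*. If $Z_B^{(i)}$ is the sum of the two Bethe partition functions obtained by fixing $X_i=0$ and $X_i=1$, then $Z_B\le Z_B^{(i)}\le Z$. Their strongest result, which implies both inequalities, concerns the optimum of the negative Bethe free energy when the marginal of $X_i$ is prescribed. After the entropy of $X_i$ is subtracted, this optimum is convex in the marginal.

Their proof differentiates the optimum and its location. It requires an envelope theorem, the fact that optima are interior, explicit first and second derivatives of the free energy, and the implicit function theorem, with a perturbation for singular Hessians. The resulting linear system is solved on trees and compared with the general case through M-matrices, and a final calculation combines the terms.

We avoid all of these steps. A maximum is bounded below by its value at any feasible point, so we need only exhibit good feasible points, and a straight line of them suffices. The tools are one derivative in one variable and the non-negativity of relative entropy.

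We fix notation in §2. In §3.1 we prove the convexity and clamping theorems, and in §3.2 we deduce $Z_B\le Z$. A consequence for local optimization is given in §4.

### 1.1 Related work

Sudderth et al. (2007) conjectured $Z_B\le Z$ and proved special cases by loop series. Ruozzi (2012) proved it for log-supermodular potentials of any arity, combining the graph cover formula of Vontobel (2013) with a variant of the four functions theorem. Watanabe (2026) recently gave another proof for pairwise models, which deletes edges at fixed singleton marginals and uses information projections and double covers. These arguments compare $Z_B$ directly with $Z$. For the clamping and convexity theorems, the only earlier proof we know is the original one. Weller and Domke (2016) proved clamping inequalities for the tree-reweighted and mean field approximations. Their mean field proof, like ours, builds clamped solutions from an unclamped one.

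Several of our ingredients are borrowed, though we prove everything we use. The direction of our line is the vector of maximum path weights which Weller and Jebara (2014, §7.2.1) introduced to bound the derivative of the optimizer. The deductions from convexity to clamping, and from clamping to $Z_B\le Z$, are also theirs. The optimum edge tables are due to Welling and Teh (2001). Expanding the free energy in node and edge divergences is familiar from reparameterization (Wainwright et al., 2003). Lemma 3 turns Chebyshev's correlation inequality into an entropy inequality by a standard duality (compare Carlen and Cordero-Erausquin, 2009). Our contribution is to move along the path weights themselves, and to show that this lemma controls the free energy on the whole line.

## 2 Preliminaries

A binary pairwise model on a graph $(\mathcal V,\mathcal E)$, with $\mathcal V=\{1,\dots,n\}$, has partition function
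$$Z=\sum_{x\in\{0,1\}^n}\exp\Big(\sum_{j\in\mathcal V}\theta_jx_j+\sum_{(j,k)\in\mathcal E}W_{jk}x_jx_k\Big).$$
It is *attractive* if every $W_{jk}\ge0$. The $\theta_j$ are arbitrary reals. Let $d_j$ be the degree of $j$. We write $S$ for entropy, with $S(y)$ the entropy of a Bernoulli($y$) variable, and $D(\nu\|\mu)=\mathbb E_\nu\log(\nu/\mu)\ge0$ for relative entropy.

Given $q\in[0,1]^n$, let $\mu_j$ be the Bernoulli($q_j$) distribution. The negative Bethe free energy at $q$ is
$$\mathcal G(q)=\sum_{j\in\mathcal V}\big[\theta_jq_j-(d_j-1)S(\mu_j)\big]+\sum_{(j,k)\in\mathcal E}\max_{\mu_{jk}}\big[W_{jk}\,\mu_{jk}(1,1)+S(\mu_{jk})\big],\tag{1}$$
where $\mu_{jk}$ ranges over distributions on $\{0,1\}^2$ with marginals $\mu_j$ and $\mu_k$. We call the $\mu_j$ and the maximizing $\mu_{jk}$ the *tables at $q$*. By definition, $\log Z_B=\max_q\mathcal G(q)$.

An edge table is determined by $\xi=\mu_{jk}(1,1)$, which ranges from $\max(0,q_j+q_k-1)$ to $\min(q_j,q_k)$. These endpoints are continuous in $q$, so $\mathcal G$ is continuous on $[0,1]^n$. For $q\in(0,1)^n$, the derivative in $\xi$ of the edge bracket in (1) is
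$$W_{jk}-\log\frac{\mu_{jk}(0,0)\,\mu_{jk}(1,1)}{\mu_{jk}(0,1)\,\mu_{jk}(1,0)},$$
which falls from $+\infty$ to $-\infty$. Hence the maximizing table is strictly positive and has odds ratio $e^{W_{jk}}$. Equivalently,
$$\log\mu_{jk}(a,b)-W_{jk}\,ab\quad\text{is an affine function of }(a,b)\in\{0,1\}^2.\tag{2}$$

### 2.1 Clamping and the constrained optimum

Clamping $X_i=a$ deletes $i$, adds $aW_{ik}$ to $\theta_k$ for each neighbor $k$, and contributes a factor $e^{a\theta_i}$. Write $Z|_{X_i=a}$ and $Z_B|_{X_i=a}$ for the resulting true and Bethe partition functions, including this factor. Define
$$Z_B^{(i)}=Z_B|_{X_i=0}+Z_B|_{X_i=1},\qquad A_i(y)=\max_{q\in[0,1]^n:\,q_i=y}\mathcal G(q)-S(y).$$
When $q_i=a\in\{0,1\}$, the term of an edge $(i,k)$ in (1) is $aW_{ik}q_k+S(\mu_k)$. Thus (1) becomes $a\theta_i$ plus the same expression for the smaller model, and $A_i(a)=\log Z_B|_{X_i=a}$.

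## 3 Attractive Models

### 3.1 Clamping never lowers the Bethe partition function

We prove the following results, which are Theorems 5 and 7 of Weller and Jebara (2014).

**Theorem 1.** *In every attractive binary pairwise model, $Z_B\le Z_B^{(i)}$ for all $i$.*

**Theorem 2.** *In every attractive binary pairwise model, $A_i$ is convex on $[0,1]$ for all $i$.*

*Proof of Theorem 1 from Theorem 2.* We have
$$\log Z_B=\max_y\big[A_i(y)+S(y)\big]\le\max_y\big[(1-y)A_i(0)+yA_i(1)+S(y)\big]\le\log\big(e^{A_i(0)}+e^{A_i(1)}\big).$$
For each $y$, the gap in the last step is the relative entropy of Bernoulli($y$) from the distribution proportional to $(e^{A_i(0)},e^{A_i(1)})$. □

To prove Theorem 2, we compare two points $q,r\in(0,1)^n$. Let $\mu$ be the tables at $q$ and $\nu$ the tables at $r$, and put $D_j=D(\nu_j\|\mu_j)$ and $D_{jk}=D(\nu_{jk}\|\mu_{jk})$. Substituting $S(\nu)=-\mathbb E_\nu\log\mu-D(\nu\|\mu)$ for each entropy in (1) gives
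$$\mathcal G(r)=L(r)+\sum_{j}(d_j-1)D_j-\sum_{(j,k)\in\mathcal E}D_{jk},\tag{3}$$
where
$$L(r)=\sum_j\big[\theta_jr_j+(d_j-1)\,\mathbb E_{\nu_j}\log\mu_j\big]+\sum_{(j,k)\in\mathcal E}\mathbb E_{\nu_{jk}}\big[W_{jk}X_jX_k-\log\mu_{jk}\big].$$
By (2), for fixed $q$ the function $L$ is affine in $r$. It remains to bound the $D_{jk}$.

For each direction $j\to k$ of an edge, define
$$T_{j\to k}(s)=(1-s)\,\mu_{jk}(X_k=1\mid X_j=0)+s\,\mu_{jk}(X_k=1\mid X_j=1).$$
This affine map takes $[0,1]$ into $(0,1)$ and sends $q_j$ to $q_k$. Its slope $\beta_{j\to k}$ lies in $[0,1)$, because $\mu_{jk}$ is positive with odds ratio at least 1. The *excess*
$$\varepsilon_{j\to k}=r_k-T_{j\to k}(r_j)=(r_k-q_k)-\beta_{j\to k}(r_j-q_j)$$
is the part of the change at $k$ that is not explained by the change at $j$.

**Lemma 3** (Bound for one edge)**.** *If $\varepsilon_{k\to j}\,\varepsilon_{j\to k}\ge0$, then*
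$$D_{jk}\le\mathbb 1[\varepsilon_{k\to j}\ne0]\,D_j+\mathbb 1[\varepsilon_{j\to k}\ne0]\,D_k.$$

*Proof.* Both edge tables satisfy (2), so
$$\nu_{jk}(a,b)=\mu_{jk}(a,b)\,f(a)\,g(b)/c$$
for a constant $c$ and positive functions $f,g$, which we scale so that $\mathbb E_{\mu_j}f=\mathbb E_{\mu_k}g=1$.

Given either value of $X_j$, passing from $\mu_{jk}$ to $\nu_{jk}$ multiplies the conditional odds of $X_k=1$ by $g(1)/g(0)$. The excess $\varepsilon_{j\to k}$ is the $\nu_j$-average of the two resulting changes in conditional probability. It therefore has the same sign (positive, negative or zero) as $g(1)-g(0)$. Likewise, $\varepsilon_{k\to j}$ has the sign of $f(1)-f(0)$. The covariance of $X_j$ and $X_k$ under $\mu_{jk}$ is $q_j(1-q_j)\beta_{j\to k}\ge0$, so the hypothesis gives
$$c=\mathbb E_{\mu_{jk}}[fg]=1+\big(f(1)-f(0)\big)\big(g(1)-g(0)\big)\operatorname{Cov}_{\mu_{jk}}(X_j,X_k)\ge1.$$
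Hence
$$D_{jk}=\mathbb E_{\nu_j}\log f+\mathbb E_{\nu_k}\log g-\log c\le\mathbb E_{\nu_j}\log f+\mathbb E_{\nu_k}\log g.$$
Since $f\mu_j$ is a probability distribution, $\mathbb E_{\nu_j}\log f=D_j-D(\nu_j\|f\mu_j)\le D_j$. If $\varepsilon_{k\to j}=0$, then $f\equiv1$ and this term vanishes. The same holds for $g$. □

In (3), node $j$ has $d_j$ edges but only $d_j-1$ copies of $D_j$ to pay for them. We therefore choose $r$ so that no two excesses have opposite signs, and every node other than $i$ that moves has an incoming excess of zero.

*Proof of Theorem 2.* Fix any $q\in(0,1)^n$.

*The line.* The weight of a directed walk is the product of the slopes $\beta$ along it. Let $v_j$ be the largest weight of a walk from $i$ to $j$, or $0$ if there is none. All slopes lie in $[0,1)$, so the maximum is attained on a simple path, and the empty walk gives $v_i=1$. Extending a best walk by one edge shows that
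$$v_k\ge\beta_{j\to k}\,v_j\quad\text{for every directed edge }j\to k,\tag{4}$$
with equality if $j\to k$ is the last step of a best walk to $k$. Define
$$r(y)=q+(y-q_i)\,v,$$
so that $r_i(y)=y$ and $r(q_i)=q$.

Let $0<y<1$. If $j$ is reachable from $i$, then $r_j(y)$ is the image of $y$ under the successive maps $T$ along a best walk. Otherwise $r_j(y)=q_j$. Hence $r(y)\in(0,1)^n$.

*The bound along the line.* Take $r=r(y)$. Then $\varepsilon_{j\to k}=(y-q_i)(v_k-\beta_{j\to k}v_j)$, so by (4), Lemma 3 applies to every edge. Each reachable node other than $i$ has an incoming excess of zero, by the equality case of (4). Each unreachable node $j$ has $D_j=0$. Summing Lemma 3 over the edges therefore gives
$$\sum_{(j,k)\in\mathcal E}D_{jk}\le d_iD_i+\sum_{j\ne i}(d_j-1)D_j.$$
By (3), $\mathcal G(r(y))\ge L(r(y))-D_i$. Writing out $D_i$, we obtain
$$A_i(y)\ \ge\ \mathcal G(r(y))-S(y)\ \ge\ \ell(y):=L(r(y))+y\log q_i+(1-y)\log(1-q_i).\tag{5}$$
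This also holds at $y=0$ and $y=1$: the first inequality by definition, and the second by continuity of $\mathcal G$. The function $\ell$ is affine. At $y=q_i$ all divergences vanish, so $\ell(q_i)=\mathcal G(q)-S(q_i)$.

*Convexity.* Let $x=(1-\lambda)y_0+\lambda y_1$, where $0\le y_0<y_1\le1$ and $0<\lambda<1$. For every $q\in(0,1)^n$ with $q_i=x$, (5) gives
$$\mathcal G(q)-S(x)=(1-\lambda)\ell(y_0)+\lambda\ell(y_1)\le(1-\lambda)A_i(y_0)+\lambda A_i(y_1).$$
By continuity of $\mathcal G$, the supremum of the left side over such $q$ is $A_i(x)$. □

### 3.2 The Bethe partition function is at most the true one

**Theorem 4** (Ruozzi, 2012; Weller and Jebara, 2014, Theorem 10)**.** *Every attractive binary pairwise model satisfies $Z_B\le Z$.*

*Proof.* We use induction on the number of variables. With no variables, $Z_B=Z=1$. Otherwise, clamp any $X_i$. Both sub-models are attractive, so Theorem 1 and the inductive hypothesis give
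$$Z_B\le Z_B|_{X_i=0}+Z_B|_{X_i=1}\le Z|_{X_i=0}+Z|_{X_i=1}=Z.\qquad\square$$

## 4 Discussion

The proof never assumes that $q$ is optimal or stationary, and so it gives more than Theorem 1. For every $q\in(0,1)^n$, applying (5) at the two ends of the line yields
$$\mathcal G(q)\le(1-q_i)\,\mathcal G(r(0))+q_i\,\mathcal G(r(1))+S(q_i)\le\log\big(e^{\mathcal G(r(0))}+e^{\mathcal G(r(1))}\big).$$
The points $r(0)$ and $r(1)$ are feasible for the two clamped models. They are found by one shortest path computation, with edge lengths $-\log\beta_{j\to k}$.

Weller and Jebara (2014, §8) observed that clamping can appear to worsen the estimate when the optimizer misses the global optimum. The inequality above prevents this for any ascent method started from $r(0)$ and $r(1)$, where $q$ is the interior point returned for the original model. This is the Bethe counterpart, for attractive models, of the initialization guarantee that Weller and Domke (2016) gave for mean field.
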